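\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\tO}{\widetilde O}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ha}{\hat a}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}

\title{FedANS: Federated Newton Sketching in\\ Square-Root Effective-Dimension Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated Newton sketch methods send messages whose size scales with the effective dimension $d$ of the Hessian. Their global guarantees, however, need a self-concordant loss and contain a term linear in the initial optimality gap. We show that the effective dimension also controls the number of rounds. For every twice continuously differentiable convex loss of a linear predictor, every starting point and every sketch size $k\ge1$, our Federated Annealed Newton Sketch (\texttt{FedANS}) reaches accuracy $\delta$ in $\tO((\sqrt d+d/k)\log(1/\delta))$ rounds. The initial error, the condition number, the sample size and the number of features enter only through logarithms. With $k=\sqrt d$ the method takes $\tO(\sqrt d)$ rounds, and the whole run communicates as much as one round of \texttt{FedNDES}, up to logarithmic factors. The analysis rests on a Gaussian volume bound for functions of small effective dimension. The same bound gives a dimension-free cutting-plane method for general convex objectives with a ridge penalty.
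\end{abstract}

\section{Introduction}

The cost of a federated learning algorithm has two parts: the number of communication rounds and the size of each message. With $M$ features, gradient methods send one vector in $\RR^M$ per round, but their number of rounds is polynomial in the condition number. Newton's method converges quickly near the solution, but it sends $M$ vectors per round.

Li, Liu, Wang, Wu and Wang \cite{fedns} reduced the message size by sketching. Their main theorem concerns the algorithm \texttt{FedNDES}. For self-concordant losses it states a bound of $O(\log\log(1/\delta))$ rounds from any starting point, with sketch size $\Omega(d)$, where $d$ is the effective dimension. The proof is based on \cite{lacotte}, and the explicit bound in it has the form
\begin{equation}\label{eq:old}
O\big(\Delta+\log\log(1/\delta)\big),
\end{equation}
where $\Delta$ is the initial optimality gap. The sketch size is $\tO(d)$ in the first phase and $\tO(d/\delta)$ in the second. The term $\Delta$ counts the damped steps taken before fast convergence begins. It is absorbed into the $O(\cdot)$ of the statement, but it can be arbitrarily large.

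We replace this term by $\tO(\sqrt d)$, using a smaller sketch and weaker assumptions. Our contributions are the following, and all proofs are in the appendix.

\textbf{1) Algorithms.} \texttt{FedANS} smooths the loss of each sample at a radius set by the current Newton matrix, and shrinks the radii slowly. It sketches only what has changed since the previous step, so it can work with sketches much smaller than $d$. We also give a simple gradient method, \texttt{FedCoG}, which does not need a linear predictor.

\textbf{2) Guarantees.} With any sketch size $k\ge1$, \texttt{FedANS} halves the gradient norm every $\tO(\sqrt d+d/k)$ rounds, without self-concordance (Theorem~\ref{thm:main}, our main result). For self-concordant objectives, the $\log\log(1/\delta)$ phase of \eqref{eq:old} can be appended unchanged (Corollary~\ref{cor:tail}). \texttt{FedCoG} halves a bound on the optimality gap every $O(d\log(2+\kappa))$ rounds, where $\kappa$ is the condition number (Theorem~\ref{thm:cog}). A reduction from pointer chasing shows that the first term of \eqref{eq:old} cannot simply be dropped (Proposition~\ref{prop:lb}).

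\subsection{Related Work}

\textbf{Newton sketch.} The method is due to Pilanci and Wainwright \cite{pw}. Lacotte, Wang and Pilanci \cite{lacotte} reduced the sketch size to the effective dimension. Hessian averaging \cite{na} gives superlinear convergence at a fixed sketch size, after a transient that is polynomial in the condition number.

\textbf{Newton-type federated algorithms.} FedNL \cite{fednl} and SHED \cite{shed} learn the Hessian over many rounds and eventually converge superlinearly. A recent method with compressed Hessians has a global rate $O(T^{-2})$ after $T$ steps \cite{compressed}.

\textbf{Global second-order methods.} Path following reduces $\Delta$ to $\tO(\sqrt\Delta)$ for self-concordant functions \cite{dn}. For losses of logistic type, the bounds of \cite{mbr,ball,env} are polynomial in a radius of the problem. For linear programs, Lee and Sidford \cite{ls} need $\tO(\sqrt{\mathrm{rank}})$ linear system solves, and Ghadiri et al.\ \cite{ghadiri} give a distributed interior point method of this kind. These last two works are the closest in spirit to Theorem~\ref{thm:main}.

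\textbf{Sources of our techniques.} The fixed point that we track is that of Gaussian variational inference \cite{opper,challis}, and the basic step is the natural-gradient step of \cite{khan}. Stability of Gaussian-smoothed Hessians was used for parallel optimization in \cite{jst}. Estimating leverage scores by random projection goes back to \cite{ss}, and estimating increments is the idea of recursive variance reduction \cite{sarah}. Our preconditioner uses the block BFGS update \cite{ggr} and the potential of \cite{bn}, amortized in the manner of \cite{dh,vladu}. \texttt{FedCoG} is the classical center-of-gravity method, run under a Gaussian measure. To our knowledge, the link to the effective dimension (Lemmas~\ref{lem:vol} and~\ref{lem:dim}) and the resulting round bounds are new.

\section{Backgrounds}

A sample $\{(x_i,y_i)\}_{i=1}^N$ is split arbitrarily among $m$ machines. In a \emph{round of sketch size $k$}, the server broadcasts at most $k$ vectors in $\RR^M$ and each machine returns at most $k$ such vectors. A message may also contain $O(1)$ scalars. Local computation is exact and is not counted. The norm $\|\cdot\|$ is Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_P^2=x^\top Px$.

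\subsection{The Centralized Objective}

Let $a_i=\phi(x_i)\in\RR^M$ be the features, which we may assume nonzero, and put $\ell_i(t)=\ell(t,y_i)/N$. As in \cite{fedns}, we minimize
\begin{equation}\label{eq:obj}
F(w)=L(w)+\lambda\alpha(w),\qquad L(w)=\sum_{i=1}^N\ell_i(a_i^\top w).
\end{equation}
The server knows $\lambda>0$ and the $1$-strongly convex penalty $\alpha$. The ridge penalty is $\alpha(w)=\|w\|^2/2$. We write $w^*$ for the minimizer, $w_0$ for the starting point, and $R=\|\nabla F(w_0)\|/\lambda\ge\|w_0-w^*\|$.

\begin{definition}[Empirical effective dimension \cite{fedns}]
\[
\tilde d_\lambda=\sup_{w\in\RR^M}\Tr\big(\nabla^2L(w)(\nabla^2L(w)+\lambda I)^{-1}\big).
\]
Throughout, $d$ is a number with $d\ge\max\{1,\tilde d_\lambda\}$.
\end{definition}

Let $\beta$ bound $\ell''$, let $\bar a^2$ bound $\frac1N\sum_i\|a_i\|^2$, and set $\kappa=\beta\bar a^2/\lambda$ and $\rho=\lambda/(N\bar a^2)$. Then
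\begin{equation}\label{eq:rho}
0\le\ell_i''\le\kappa\rho,\qquad \rho\sum_i\|a_i\|^2\le\lambda,\qquad \nabla^2L\preceq\kappa\lambda I .
\end{equation}
For $0\le z\le\kappa$ we have $\log(1+z)\le(1+\log(1+\kappa))\frac z{1+z}$. Hence
\begin{equation}\label{eq:D}
\log\det\big(I+\nabla^2L(w)/\lambda\big)\le D:=d\,(1+\log(1+\kappa))\qquad\text{for all }w.
\end{equation}

\subsection{Newton's Method with Partial Sketching}

Suppose that $c_0L$ and $c_0\lambda\alpha$ are self-concordant for some $c_0\ge1$. For a self-concordant loss and the ridge penalty, $c_0=N$ always works. Let $\Delta=F(w_0)-F(w^*)$. Theorem~2 of \cite{lacotte}, applied to $c_0F$, shows that the Newton sketch with line search reaches $F(w)-F(w^*)\le\delta$ with high probability in
\begin{equation}\label{eq:lacotte}
\begin{aligned}
&O(c_0\Delta+\log(1/\delta))&&\text{iterations of sketch size }\tO(d),\text{ or}\\
&O(c_0\Delta+\log\log(1/\delta))&&\text{iterations of sketch size }\tO(d/\delta).
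\end{aligned}
\end{equation}
The method can be federated, because each machine can apply its own columns of a shared sketch matrix and the server can add the results.

\section{Federated Learning with Gaussian Localization}

Both algorithms work in epochs. Each epoch starts at the output of the previous one, which we again call $w_0$.

\subsection{Federated Center of Gravity (\texttt{FedCoG})}

The center-of-gravity method needs order $M$ steps to halve the error, because the near-optimal points may fill only a $2^{-M}$ fraction of the initial volume. Under a Gaussian of suitable variance, the corresponding fraction is $e^{-O(D)}$. Algorithm~\ref{alg:cog} uses this fact.

\begin{algorithm}[h]
\caption{One epoch of \texttt{FedCoG}}\label{alg:cog}
\begin{algorithmic}[1]
\REQUIRE Start point $w_0$ and a bound $\bar\Delta\ge F(w_0)-F(w^*)$.
\STATE Set $\tau=\bar\Delta/(40D)$ and $\mathcal K=\RR^M$.
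\FOR{$l=1,\dots,\lceil200D\rceil$}
\STATE \textbf{Global server:} Broadcast the mean $w_l$ of $\mathcal N(w_0,\frac\tau\lambda I)$ conditioned on $\mathcal K$.
\STATE \textbf{Local machines:} Upload the local loss and its gradient at $w_l$.
\STATE \textbf{Global server:} Replace $\mathcal K$ by $\{x\in\mathcal K:\nabla F(w_l)^\top(x-w_l)\le0\}$.
\ENDFOR
\STATE Return the point $w_l$ with the smallest value of $F$.
\end{algorithmic}
\end{algorithm}

\textbf{Complexity Analysis.} An epoch takes $\lceil200D\rceil$ rounds with one vector per message. The cuts are sequential, so the algorithm does not benefit from larger messages.

\subsection{Federated Annealed Newton Sketch (\texttt{FedANS})}

Let $\xi\sim\mathcal N(0,1)$, and let $\psi(w)=\lambda\alpha(w)-\frac\lambda2\|w-w_0\|^2$, which is convex. Each sample has a radius $\sigma_i>0$ and a weight $p_i\ge0$, both stored on its machine. Given a loss scale $s\in(0,1]$, define
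\begin{gather*}
g_i=s\,\EE\,\ell_i'(a_i^\top w+\sigma_i\xi),\qquad h_i=s\big(\rho+\EE\,\ell_i''(a_i^\top w+\sigma_i\xi)\big),\\
G=\lambda(w-w_0)+\sum_ig_ia_i,\qquad H=\lambda I+\sum_ih_ia_ia_i^\top,\qquad P=\lambda I+\sum_ip_ia_ia_i^\top .
\end{gather*}
At temperature $\tau>0$, the algorithm approximately maintains
\begin{equation}\label{eq:path}
G+s\nabla\psi(w)=0,\qquad P=H,\qquad \sigma_i^2=\tau\,a_i^\top P^{-1}a_i .
\end{equation}
It first raises $s$ to $1$ and then lowers $\tau$.

The matrix $P$ is never transmitted. The server obtains a sketch $PZ$ by broadcasting $Z$ and adding the local products. It also keeps an explicit approximation $B$ of $P$, whose error is
\[
E(P)=B^{-1/2}PB^{-1/2}-I .
\]

For a small absolute constant $c>0$ and a failure probability $\eta$, the parameters are
\begin{gather*}
\Lambda=4\log(3+3\kappa),\qquad\gamma=\frac1{3\Lambda},\qquad\theta=\frac c{\Lambda^2},\qquad\varepsilon=\frac{\theta^3}{\sqrt d},\\
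n=2\Big\lceil\frac1\varepsilon\log\frac{16(1+\kappa)^2}\theta\Big\rceil,\qquad\Gamma=\Big\lceil\log\frac{Nn}{c\eta}\Big\rceil,\qquad K=\Big\lceil\frac{n\Gamma^2}c\Big\rceil .
\end{gather*}
Thus $n=O(\Lambda^7\sqrt d)$. Let $q$ be the Taylor polynomial of $(1+x)^{-1/2}$ at $0$ of degree $\lceil2\log_2n\rceil$.

The subroutine $\textsc{Range}(E)$ runs the rank-$K$ simultaneous iteration of \cite{musco} on $E$ with accuracy parameter $1/2$, independently $\Gamma$ times. It returns an orthonormal basis of the span of all the outputs. If $K\ge M$, it returns $I$.

\begin{algorithm}[h]
\caption{One epoch of \texttt{FedANS}}\label{alg:ans}
\begin{algorithmic}[1]
\REQUIRE Start point $w_0$ with $\nabla F(w_0)\ne0$.
\STATE Set $w=w_0$, $\tau=\tau_0:=\|\nabla F(w_0)\|^2/\lambda$, $s=e^{-\varepsilon n/2}$, $B=\lambda I$, $p_i=0$, $\sigma_i=\sqrt{\tau/\lambda}\,\|a_i\|$.
\FOR{$l=1,\dots,n$}
\STATE Set $(s^+,\tau^+)=(e^\varepsilon s,\tau)$ if $l\le n/2$, and $(s^+,\tau^+)=(s,e^{-\varepsilon}\tau)$ otherwise.
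\STATE \textbf{Local machines:} Upload the local part of $\sum_ig_ia_i$. Set $p_i^+=(1-\gamma)p_i+\gamma h_i$, which defines $P^+$.
\STATE \textbf{Global server:} Set $w^+=\arg\min_x\{G^\top x+s\psi(x)+\frac1{2\gamma}\|x-w\|_B^2\}$. Draw a standard Gaussian matrix $S\in\RR^{M\times K}$. Using sketches of $P$ and $P^+$, compute
\[Z=B^{-1/2}q(E(P))S,\qquad Z^+=B^{-1/2}q(E(P^+))S .\]
Broadcast $w^+$, $Z$ and $Z^+$.
\STATE \textbf{Local machines:} Set $\sigma_i^+=\sigma_i\sqrt{\tau^+/\tau}\;\|a_i^\top Z^+\|/\|a_i^\top Z\|$.
\REPEAT
\STATE \textbf{Global server:} With $E=E(P^+)$ and $C=I+E$, compute $Q=\textsc{Range}(E)$ and $\Theta=\|EQ\|_F^2$. Then set
\[B\leftarrow B^{1/2}\big(I-QQ^\top+CQ(Q^\top CQ)^{-1}Q^\top C\big)B^{1/2}.\]
\UNTIL{$\Theta\le K\theta^2/32$}
\STATE Replace $(w,p,\sigma,s,\tau)$ by $(w^+,p^+,\sigma^+,s^+,\tau^+)$.
\ENDFOR
\STATE Return $w$.
\end{algorithmic}
\end{algorithm}

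\textbf{Complexity Analysis.} A sketch with $K'$ columns takes $\lceil K'/k\rceil$ rounds. Computing $Z$ and $Z^+$ takes $O(\log n)$ sketches with $K$ columns. One pass of the inner loop takes $O(\log(2M))$ sketches with at most $K\Gamma$ columns. Lemma~\ref{lem:pre} shows that there are only $O(n)$ passes in an epoch. An epoch therefore takes
\begin{equation}\label{eq:rounds}
O\big((n+n^2\Gamma^3/k)\log(nM)\big)=\tO\big(\sqrt d+d/k\big)
\end{equation}
rounds. It is aborted if it exceeds this budget. Apart from matrix--vector products, the machines evaluate only one-dimensional Gaussian integrals.

\section{Theoretical Guarantees}

\begin{assumption}[Convexity]\label{asm}
Each $\ell(\cdot,y_i):\RR\to\RR$ is convex and twice continuously differentiable, with second derivative at most $\beta$. The penalty $\alpha:\RR^M\to\RR$ is differentiable and $1$-strongly convex.
\end{assumption}

The bound $\beta$ loses no generality. Multiply $\ell_i''$ by a continuous cutoff with values in $[0,1]$ that equals $1$ within distance $2R\|a_i\|$ of $a_i^\top w_0$ and vanishes beyond $3R\|a_i\|$. Then integrate twice from $a_i^\top w_0$. This does not increase $\tilde d_\lambda$. It leaves $F$ and $\nabla F$ unchanged on the ball of radius $2R$ about $w_0$, and that ball contains every point whose gradient has norm at most $\lambda R$. So $\beta$ only has to bound $\ell''$ on bounded intervals.

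\subsection{Convergence Analysis for \texttt{FedCoG}}

\begin{theorem}[Convergence guarantees of FedCoG]\label{thm:cog}
Let $F=L+\frac\lambda2\|\cdot\|^2$, where $L$ is any convex $C^2$ function on $\RR^M$ with $\log\det(I+\nabla^2L/\lambda)\le D$ everywhere and $D\ge1$. Then Algorithm~\ref{alg:cog} returns a point with $F(w)-F(w^*)\le\bar\Delta/2$. Starting from $\bar\Delta=\lambda R^2/2$, a gap of $\delta<\bar\Delta$ is therefore reached deterministically in
\[
1+\lceil200D\rceil\,\big\lceil\log_2(\lambda R^2/(2\delta))\big\rceil
\]
rounds of sketch size $1$.
\end{theorem}

By \eqref{eq:D}, this is $O(d\log(2+\kappa)\log(\lambda R^2/\delta))$ whenever $\nabla^2L\preceq\kappa\lambda I$. The bound involves neither $M$ nor $N$, and $L$ need not have the form \eqref{eq:obj}.

\subsection{Convergence Analysis for \texttt{FedANS}}

For the objective \eqref{eq:obj}, essentially the same total communication fits into quadratically fewer rounds, and the penalty can be arbitrary.

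\begin{theorem}[Convergence guarantees of FedANS]\label{thm:main}
Under Assumption~\ref{asm}, for every $w_0$, every sketch size $k\ge1$ and every $\eta\in(0,1)$, Algorithm~\ref{alg:ans} returns with probability at least $1-\eta$ a point with $\|\nabla F(w)\|\le\frac12\|\nabla F(w_0)\|$, within the number of rounds \eqref{eq:rounds}.

Consequently, for $0<\delta\le R/2$, with probability at least $1-\eta$, \texttt{FedANS} finds a point with $\|\nabla F(w)\|\le\lambda\delta$ in
\[
T=\tO\Big(\Big(\sqrt d+\frac dk\Big)\log\frac R\delta\Big)
\]
rounds. This point satisfies $\|w-w^*\|\le\delta$ and $F(w)-F(w^*)\le\lambda\delta^2/2$. The notation $\tO$ hides a polynomial in the logarithms of $2+\kappa$, $d$, $M$, $N$, $1/\eta$ and $\log_2(2R/\delta)$.
\end{theorem}

The theorem holds for any number of machines and any split of the data. For $k\le\sqrt d$, each machine exchanges $\tO(d\log(R/\delta))$ vectors over the whole run.

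The value of $d$ need not be known in advance. One round checks whether an epoch has halved the gradient norm. We can therefore start with $d=1$, discard any epoch that fails, and double $d$ after each failure.

\begin{corollary}[Self-concordant objectives]\label{cor:tail}
Suppose also that $c_0L$ and $c_0\lambda\alpha$ are self-concordant. After
\[
\tO\big((\sqrt d+d/k)\log(2+c_0\lambda R^2)\big)
\]
rounds of \texttt{FedANS}, a number independent of $\delta$, both bounds in \eqref{eq:lacotte} hold with $c_0\Delta$ replaced by $1$.
\end{corollary}

For the ridge penalty, $\lambda R^2\le2(1+\kappa)\Delta$. The dependence of \eqref{eq:old} on the initial gap thus improves from linear to logarithmic.

\subsection{Limits on Further Improvement}

For the squared loss, \texttt{FedANS} obtains from the machines only gradients and Hessian--vector products. Braverman et al.\ \cite{bhsw} show that randomized algorithms need $\widetilde\Omega(d)$ such products to solve $d$-dimensional linear systems of condition number $O(d^2)$ to inverse-polynomial accuracy. In that oracle model, the dependence of Theorem~\ref{thm:main} on $d$ and $k$ is therefore optimal up to logarithms for $k\le\sqrt d$.

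The next statement allows arbitrary messages. It is a simple reduction, included to show that some power of $d$ must appear.

\begin{proposition}\label{prop:lb}
For every large integer $J$ and every $b\ge2$, there is a family of two-machine instances of \eqref{eq:obj} with the following properties. The loss is self-concordant, the penalty is the ridge penalty, $\tilde d_\lambda\le M=O(J^3\log(Jb))$, and $N,\kappa,R\le\mathrm{poly}(J,b)$ for $w_0=0$. Every randomized protocol with $b$-bit messages that achieves $\|w-w^*\|\le1/4$ with probability $2/3$ on these instances uses $\Omega(J)$ rounds.
\end{proposition}

With messages of $\mathrm{poly}(d)$ bits, $\widetilde\Omega(d^{1/3})$ rounds are thus needed even at constant accuracy. In particular, the bound $O(\log\log(1/\delta))$ of \cite{fedns} cannot hold with an absolute constant for any implementation with such messages.

\section{Compared with Related Work}

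\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Problem class & Vectors per round & Rounds\\
\midrule
Accelerated gradient & smooth convex & $1$ & $O(\sqrt{1+\kappa}\log\frac1\delta)$\\
Center of gravity & convex & $1$ & $O(M\log\frac1\delta)$\\
Newton sketch \cite{lacotte} & self-concordant & $\tO(d)$ & $O(c_0\Delta+\log\frac1\delta)$\\
\texttt{FedNDES} \cite{fedns,lacotte} & self-concordant & $\tO(d)$, then $\tO(d/\delta)$ & $O(c_0\Delta+\log\log\frac1\delta)$\\
Path following \cite{dn} & self-concordant & $M$ & $\tO(\sqrt{c_0\Delta})+O(\log\log\frac1\delta)$\\
Lee--Sidford \cite{ls} & linear programs & $\tO(M)$ & $\tO(\sqrt M\log\frac1\delta)$\\
\midrule
\texttt{FedCoG} & convex, ridge & $1$ & $O(d\log(2+\kappa)\log\frac1\delta)$\\
\texttt{FedANS} & convex loss in \eqref{eq:obj} & any $k\ge1$ & $\tO((\sqrt d+d/k)\log\frac1\delta)$\\
Corollary~\ref{cor:tail} & self-concordant \eqref{eq:obj} & $\sqrt d$, then $\tO(d/\delta)$ & $\tO(\sqrt d)+O(\log\log\frac1\delta)$\\
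\bottomrule
\end{tabular}
\caption{Global guarantees. Logarithms of the initial error are omitted, and a Newton sketch iteration is counted as one round.}
\end{table}

\textbf{Compared with first-order algorithms.} The classical bounds are polynomial in $\kappa$ or in $M$, while ours are polynomial only in $d$. For logistic regression with feature covariance $\Sigma$, one has $\tilde d_\lambda=\Tr(\Sigma(\Sigma+4\lambda I)^{-1})$. If the eigenvalues of $\Sigma$ decay exponentially, then polylogarithmically many rounds with one vector each suffice, from any starting point.

\textbf{Compared with Newton-type methods.} Relative to \cite{fedns}, Theorem~\ref{thm:main} removes self-concordance, removes the linear dependence on the gap, and allows any sketch size. It uses the same objective and the same definition of $\tilde d_\lambda$. One additional cost is that the server broadcasts $k$ vectors per round, where \texttt{FedNDES} broadcasts $O(1)$. The effective dimension in \cite{lacotte} is a supremum over a sublevel set only, and can be smaller than $\tilde d_\lambda$. Bounds that are polynomial in a gap or a radius \cite{dn,mbr,ball,env} remain preferable when that quantity is small.

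\textbf{Compared with interior point methods.} The results of \cite{ls,ghadiri} concern linear programs and depend polynomially on the rank. Theorem~\ref{thm:main} needs no barrier for the loss and has the effective dimension in place of the rank. For linear programs, \cite{ghadiri} communicates $\tO(mM^{3/2}+M^2)$ numbers over all machines. Our total is $\tO(mdM)$, which is smaller when $d\ll\sqrt M+M/m$.

\section{Conclusion}

For regularized linear prediction, the effective dimension bounds both the total communication and the number of rounds: $\tO(d)$ vectors per machine, sent in $\tO(\sqrt d)$ rounds, suffice for every convex loss covered by Assumption~\ref{asm}.

The results are theoretical, and three limitations remain. 1) The logarithmic factors in \eqref{eq:rounds} are large, we assume exact arithmetic, and we have run no experiments. 2) For $k>\sqrt d$, the bounds proved here leave a gap between the exponents $1/3$ and $1/2$. 3) Beyond linear predictors, we obtain only the $\tO(d)$ rounds of Theorem~\ref{thm:cog}.

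\begin{thebibliography}{99}\small
\bibitem{fedns} J. Li, Y. Liu, W. Wang, H. Wu, W. Wang. FedNS: A fast sketching Newton-type algorithm for federated learning. arXiv:2401.02734, 2024.
\bibitem{lacotte} J. Lacotte, Y. Wang, M. Pilanci. Adaptive Newton sketch: Linear-time optimization with quadratic convergence and effective Hessian dimensionality. ICML, 2021.
\bibitem{pw} M. Pilanci, M. Wainwright. Newton sketch: A near linear-time optimization algorithm with linear-quadratic convergence. SIAM J. Optim., 2017.
\bibitem{na} S. Na, M. Derezi\'nski, M. Mahoney. Hessian averaging in stochastic Newton methods achieves superlinear convergence. arXiv:2204.09266.
\bibitem{fednl} M. Safaryan, R. Islamov, X. Qian, P. Richt\'arik. FedNL: Making Newton-type methods applicable to federated learning. ICML, 2022.
\bibitem{shed} N. Dal Fabbro, S. Dey, M. Rossi, L. Schenato. SHED: A Newton-type algorithm for federated learning based on incremental Hessian eigenvector sharing. arXiv:2202.05800.
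\bibitem{compressed} Regularized Newton method with compressed Hessians and a global $O(k^{-2})$ convergence rate. arXiv:2612.38597.
\bibitem{dn} P. Dvurechensky, Y. Nesterov. Global performance guarantees of second-order methods for unconstrained convex minimization. CORE Discussion Paper, 2018.
\bibitem{mbr} U. Marteau-Ferey, F. Bach, A. Rudi. Globally convergent Newton methods for ill-conditioned generalized self-concordant losses. NeurIPS, 2019.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, K. Tian. Acceleration with a ball optimization oracle. NeurIPS, 2020.
\bibitem{env} A. Ene, T. D. Nguyen, A. Vladu. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.
\bibitem{ls} Y. T. Lee, A. Sidford. Path finding methods for linear programming. FOCS, 2014.
\bibitem{ghadiri} M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. STOC, 2024.
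\bibitem{opper} M. Opper, C. Archambeau. The variational Gaussian approximation revisited. Neural Comput., 2009.
\bibitem{challis} E. Challis, D. Barber. Gaussian Kullback--Leibler approximate inference. JMLR, 2013.
\bibitem{khan} M. E. Khan, W. Lin. Conjugate-computation variational inference. AISTATS, 2017.
\bibitem{jst} A. Jambulapati, A. Sidford, K. Tian. Closing the computational-query depth gap in parallel stochastic convex optimization. COLT, 2024.
\bibitem{ss} D. Spielman, N. Srivastava. Graph sparsification by effective resistances. STOC, 2008.
\bibitem{sarah} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v c. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.
\bibitem{ggr} R. Gower, D. Goldfarb, P. Richt\'arik. Stochastic block BFGS: Squeezing more curvature out of data. ICML, 2016.
\bibitem{bn} R. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. SIAM J. Numer. Anal., 1989.
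\bibitem{dh} J. Dunagan, N. Harvey. Iteratively constructing preconditioners via the conjugate gradient method. STOC, 2007.
\bibitem{vladu} A. Vladu. Interior point methods with a gradient oracle. STOC, 2023.
\bibitem{musco} C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. arXiv:1504.05477.
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
\bibitem{lv} L. Lov\'asz, S. Vempala. The geometry of logconcave functions and sampling algorithms. Random Struct. Alg., 2007.
\bibitem{kpb} S. Karlin, F. Proschan, R. Barlow. Moment inequalities of P\'olya frequency functions. Pacific J. Math., 1961.
\bibitem{yeh} A. Yehudayoff. Pointer chasing via triangular discrimination. Combin. Probab. Comput., 2020.
\end{thebibliography}

\appendix
\section{Proofs}

Both theorems use the following bound.

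\begin{lemma}[Gaussian volume]\label{lem:vol}
Let $U:\RR^M\to\RR$ be convex and $C^2$, with $U(0)=0$ and $\log\det(I+\nabla^2U/\lambda)\le D'$ everywhere. For every $\tau>0$ and $X\sim\mathcal N(0,\frac\tau\lambda I)$, we have $\EE\,e^{-U(X)/\tau}\ge e^{-D'}$.
\end{lemma}

\begin{proof}
The map $y(x)=x+\nabla U(x)/\lambda$ is the gradient of a strongly convex $C^2$ function. It is therefore a diffeomorphism of $\RR^M$, and its Jacobian determinant is at most $e^{D'}$. Convexity gives $x^\top\nabla U(x)\ge U(x)$, so
\[
\tfrac\lambda2\|y(x)\|^2\ge\tfrac\lambda2\|x\|^2+U(x).
\]
Changing variables,
\[
\int e^{-\lambda\|y\|^2/(2\tau)}\,dy\le e^{D'}\int e^{-\lambda\|x\|^2/(2\tau)}e^{-U(x)/\tau}\,dx .\qedhere
\]
\end{proof}

\subsection{Convergence Analysis for \texttt{FedCoG}}

\begin{proof}[Proof of Theorem~\ref{thm:cog}]
Put $U(x)=L(w^*+x)-L(w^*)-\nabla L(w^*)^\top x\ge0$. Then $F(w^*+x)-F(w^*)=U(x)+\frac\lambda2\|x\|^2$. Let $X\sim\mathcal N(0,\frac\tau\lambda I)$. By Lemma~\ref{lem:vol},
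\[
\Pr[U(X)\le2D\tau]\ge e^{-D}-e^{-2D}\ge e^{-D}/2 .
\]

Suppose that every $w_l$ has gap larger than $\bar\Delta/2$, and put $x_l=w_l-w^*$. These points are deterministic. If $U(X)\le2D\tau\le\bar\Delta/4$, then convexity of $U$ gives
\[
\nabla F(w_l)^\top(X-x_l)\le U(X)-U(x_l)+\lambda x_l^\top X-\lambda\|x_l\|^2
\le\lambda x_l^\top X-\tfrac{\bar\Delta}4-\tfrac\lambda2\|x_l\|^2 .
\]
The variable $\lambda x_l^\top X$ is centered Gaussian with variance $\lambda\tau\|x_l\|^2$. Also $\frac{\bar\Delta}4+\frac\lambda2\|x_l\|^2\ge\sqrt{\lambda\bar\Delta/2}\,\|x_l\|$. So the right side is positive with probability at most $e^{-\bar\Delta/(4\tau)}=e^{-10D}$. For the final set $\mathcal K$ we obtain
\[
\Pr[w^*+X\in\mathcal K]\ge e^{-D}/2-201De^{-10D}\ge e^{-D}/4 .
\]

The likelihood ratio of $w^*+X$ with respect to $w_0+X$ has second moment $e^{\lambda\|w_0-w^*\|^2/\tau}\le e^{80D}$. By the Cauchy--Schwarz inequality,
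\[
\Pr[w_0+X\in\mathcal K]\ge e^{-82D}/16\ge e^{-85D}.
\]
On the other hand, a halfspace containing the mean of a log-concave distribution has mass at least $1/e$ \cite{lv}. Each cut therefore keeps at most a fraction $1-1/e$ of the mass, and $\Pr[w_0+X\in\mathcal K]\le(1-1/e)^{200D}<e^{-90D}$. This is a contradiction.

For the last claim, strong convexity gives $F(w_0)-F(w^*)\le\lambda R^2/2$, and one round determines $R$.
\end{proof}

\subsection{Convergence Analysis for \texttt{FedANS}}

In this subsection the constants in $O(\cdot)$ are absolute and independent of $c$. The constant $c$ is chosen small enough at the end. Write
\begin{gather*}
f_i=s\ell_i,\qquad\varrho=s\rho,\qquad t_i=a_i^\top w,\qquad v_i=a_i^\top P^{-1}a_i,\qquad\ha_i=P^{-1/2}a_i/\sqrt{v_i},\\
\omega_i=h_iv_i,\qquad\nu=\sum_i\omega_i,\qquad\chi_i=\sigma_i/\sqrt{\tau v_i}.
\end{gather*}
On pairs consisting of a vector and a symmetric matrix, we use the Hilbert norm $|(u,X)|^2=\|u\|^2+\frac12\|X\|_F^2$. For a pair $z=(z_1,z_2)$, put
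\[
\cT_Pz=\big(\tau^{-1/2}P^{-1/2}z_1,\;P^{-1/2}z_2P^{-1/2}\big).
\]
The residual of \eqref{eq:path} is $\cR=(\cR_1,\cR_2)=(G+s\nabla\psi(w),\,P-H)$. We will show that every iteration preserves the following invariants:
\[
\text{(A)}\ \ |\cT_P\cR|\le\theta,\qquad\text{(B)}\ \ |\log\chi_i|\le\theta\ \text{ for all }i,\qquad\text{(C)}\ \ \|E(P)\|\le\theta .
\]

Call $(w,P,\sigma)$ \emph{regular} if $P\succeq\lambda I$, $\frac12P\preceq H\preceq\frac32P$, and (B) holds. The algorithm always has $P\succeq\lambda I$, so (A) and (B) imply regularity. At a regular point, $\frac12\le\chi_i^2\le2$ and $\sum_i\omega_i\ha_i\ha_i^\top\preceq\frac32I$. Hence, for every matrix $X$ with $M$ columns,
\begin{equation}\label{eq:frame}
\sum_i\omega_i\|X\ha_i\|^2\le\tfrac32\|X\|_F^2 .
\end{equation}
By duality and the Cauchy--Schwarz inequality, for all reals $c_i$,
\begin{equation}\label{eq:dual}
\max\Big\{\Big\|\sum_i\omega_ic_i\ha_i\Big\|^2,\ \Big\|\sum_i\omega_ic_i\ha_i\ha_i^\top\Big\|_F^2\Big\}\le\tfrac32\sum_i\omega_ic_i^2 .
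\end{equation}

\begin{lemma}[Smoothing]\label{lem:smooth}
Regard $g=g_i$ and $h=h_i$ as functions of $(t,\sigma)=(t_i,\sigma_i)$, and abbreviate $f''=f_i''(t+\sigma\xi)$. Then
\begin{gather*}
\EE[\xi^2\mathbf 1_{\xi^2>\Lambda}f'']\le\varrho,\qquad\EE[\xi^2f'']\le\Lambda h,\qquad\EE[|\xi|f'']\le\sqrt\Lambda\,h,\\
\partial_tg=\EE f'',\qquad\partial_\sigma g=\sigma\partial_th=\EE[\xi f''],\qquad\sigma\partial_\sigma h=\EE[(\xi^2-1)f''].
\end{gather*}
In particular, $|\sigma\partial_t\log h|\le\sqrt\Lambda$, $|\sigma\partial_\sigma\log h|\le\Lambda$ and $|\partial_\sigma g|\le\sqrt\Lambda\,h$.
\end{lemma}

\begin{proof}
We have $0\le f''\le\kappa\varrho$ and
\[
\EE[\xi^2\mathbf 1_{\xi^2>\Lambda}]\le e^{-\Lambda/4}\,\EE[\xi^2e^{\xi^2/4}]=\frac{2^{3/2}}{3+3\kappa}.
\]
This gives the first inequality. The second follows by splitting at $\xi^2=\Lambda$, and the third by Cauchy--Schwarz. For the derivatives of $g$, differentiate the integrand. For those of $h$, differentiate the Gaussian density.
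\end{proof}

The effective dimension is a concave function of the Hessian, so smoothing can increase it. The next lemma shows that the increase is only logarithmic when the radii match $P$.

\begin{lemma}[Effective dimension after smoothing]\label{lem:dim}
At every regular point, $\nu\le206\Lambda^2d$.
\end{lemma}

\begin{proof}
Let $U_i(z)=f_i(t_i+z)+f_i(t_i-z)-2f_i(t_i)$ and $U(x)=\sum_iU_i(a_i^\top x)$. These functions are even, convex and nonnegative. For positive semidefinite matrices, $\det(I+A_1+A_2)\le\det(I+A_1)\det(I+A_2)$. Together with \eqref{eq:D} and $s\le1$, this gives $\log\det(I+\nabla^2U/\lambda)\le2\Lambda d$.

Put $\bar\tau=48\Lambda\tau$ and $\pi_0=\mathcal N(0,\frac{\bar\tau}\lambda I)$. Let $X$ have the symmetric log-concave law $\pi\propto e^{-U/\bar\tau}\pi_0$. By Lemma~\ref{lem:vol},
\[
\EE U(X)/\bar\tau+\mathrm{KL}(\pi\,\|\,\pi_0)=-\log\EE_{\pi_0}e^{-U/\bar\tau}\le2\Lambda d .
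\]
Let $V=\frac\lambda{\bar\tau}\mathrm{Cov}(X)$. A Gaussian maximizes entropy for a given covariance, so
\begin{equation}\label{eq:gibbs}
\EE U(X)\le96\Lambda^2d\,\tau,\qquad\Tr V-M-\log\det V\le2\,\mathrm{KL}(\pi\,\|\,\pi_0)\le4\Lambda d .
\end{equation}
Call $i$ \emph{wide} if $\mathrm{Var}(a_i^\top X)\ge8\Lambda\sigma_i^2$, and \emph{narrow} otherwise.

Let $i$ be wide. The variable $Y=|a_i^\top X|$ has a log-concave density on $[0,\infty)$, so $\EE Y^2\le2(\EE Y)^2$ \cite{kpb}. Thus $\EE Y\ge2\sqrt\Lambda\sigma_i$. By Jensen's inequality and Lemma~\ref{lem:smooth},
\begin{align*}
\EE U_i(a_i^\top X)\ge U_i(2\sqrt\Lambda\sigma_i)&=\int(2\sqrt\Lambda\sigma_i-|z|)_+\,f_i''(t_i+z)\,dz\\
&\ge\sigma_i^2\,\EE[\mathbf 1_{\xi^2\le\Lambda}f_i''(t_i+\sigma_i\xi)]\ge\sigma_i^2(h_i-2\varrho).
\end{align*}
Since $v_i\le2\sigma_i^2/\tau$, we get $\omega_i\le2\varrho v_i+2\EE U_i(a_i^\top X)/\tau$. Also $\varrho\sum_iv_i\le1$, by \eqref{eq:rho} and $P\succeq\lambda I$. The wide indices therefore contribute at most $2+192\Lambda^2d$ to $\nu$.

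Let $\nu'$ be the contribution of the narrow indices, and let $A=\lambda^{-1}\sum_{i\text{ narrow}}h_ia_ia_i^\top$. A narrow index satisfies $a_i^\top Va_i/\lambda\le8\Lambda\sigma_i^2/\bar\tau\le v_i/3$, so $\Tr(AV)\le\nu'/3$. From $\log\det((I+A)V)\le\Tr((I+A)V)-M$ and \eqref{eq:gibbs},
\[
\log\det(I+A)\le\nu'/3+4\Lambda d .
\]
On the other hand, $P\succeq\frac23H\succeq\frac23\lambda(I+A)$. Hence
\[
\nu'=\lambda\Tr(AP^{-1})\le\tfrac32\Tr(A(I+A)^{-1})\le\tfrac32\log\det(I+A)\le\nu'/2+6\Lambda d .
\]
So $\nu'\le12\Lambda d$. Adding the two contributions proves the lemma.
\end{proof}

Let $\Phi=(G,P-H)$. Call a motion of $(w,P)$ \emph{ideal} if $s$ and $\tau$ are fixed and the radii move so that every $\chi_i$ stays constant.

\begin{lemma}[Linearization]\label{lem:jac}
At every regular point there is a self-adjoint operator $\cA$, with spectrum in $[\frac1{16\Lambda},3\Lambda]$, such that every ideal motion with $\dot w=\sqrt\tau P^{-1/2}u$ and $\dot P=P^{1/2}XP^{1/2}$ satisfies
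\[
|\cT_P\dot\Phi-\cA(u,X)|=O(\theta\sqrt\Lambda)\,|(u,X)| .
\]
\end{lemma}

\begin{proof}
Put $u_i=\ha_i^\top u$ and $X_i=\ha_i^\top X\ha_i$. For a function $\varphi$ of $\xi$, put $\mu_i[\varphi]=v_i\EE[\varphi\,f_i''(t_i+\sigma_i\xi)]$. Then $\mu_i[1]=\omega_i-\varrho v_i$, $|\mu_i[\xi]|\le\sqrt\Lambda\omega_i$ and $\mu_i[\xi^2]\le\Lambda\omega_i$.

We have $\dot t_i=\sigma_iu_i/\chi_i$ and $\dot\sigma_i=-\sigma_iX_i/2$. By Lemma~\ref{lem:smooth}, the two components of $\cT_P\dot\Phi$ are
\[
\lambda P^{-1}u+\sum_i\mu_i\big[u_i-\tfrac12\chi_iX_i\xi\big]\ha_i
\qquad\text{and}\qquad
X-\sum_i\mu_i\big[\chi_i^{-1}u_i\xi-\tfrac12X_i(\xi^2-1)\big]\ha_i\ha_i^\top .
\]
Define $\cA(u,X)$ by replacing the explicit factors $\chi_i^{\pm1}$ by $1$. The error bound follows from (B), \eqref{eq:dual} and \eqref{eq:frame}.

The bilinear form of $\cA$ at $(u,X)$ and $(u',X')$ is
\[
\lambda u^\top P^{-1}u'+\sum_i\mu_i\big[(u_i-\tfrac12X_i\xi)(u_i'-\tfrac12X_i'\xi)\big]+\tfrac12\Tr(XX')-\tfrac14\sum_i\mu_i[1]X_iX_i' ,
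\]
which is symmetric. Let $\mathcal Q$ be its value at $(u',X')=(u,X)$, and let $\mathcal S\ge0$ be the sum of the first two terms there. By \eqref{eq:frame}, $\sum_i\omega_iX_i^2\le\frac32\|X\|_F^2$. Hence
\[
\mathcal Q\ge\mathcal S+\tfrac18\|X\|_F^2 .
\]
Next, \eqref{eq:rho} gives $\varrho\sum_iv_iu_i^2\le\lambda u^\top P^{-1}u$. Using also $H\succeq P/2$ and $u_i^2\le2(u_i-\frac12X_i\xi)^2+\frac12X_i^2\xi^2$,
\[
\tfrac12\|u\|^2\le\lambda u^\top P^{-1}u+\sum_i\omega_iu_i^2\le2\lambda u^\top P^{-1}u+\sum_i\mu_i[u_i^2]\le2\mathcal S+\tfrac34\Lambda\|X\|_F^2 .
\]
So $\|u\|^2\le12\Lambda\mathcal Q$ and $\frac12\|X\|_F^2\le4\mathcal Q$, which proves the lower bound on the spectrum. For the upper bound,
\[
\mathcal Q\le\lambda u^\top P^{-1}u+2\sum_i\omega_iu_i^2+\big(\tfrac34\Lambda+\tfrac12\big)\|X\|_F^2
\le3\|u\|^2+\big(\tfrac34\Lambda+\tfrac12\big)\|X\|_F^2\le3\Lambda|(u,X)|^2 .\qedhere
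\]
\end{proof}

\begin{lemma}[Contraction]\label{lem:contract}
Assume (A)--(C). Then $\|w^+-w\|_P=O(\gamma\theta\sqrt\tau)$ and $\|P^{-1/2}(P^+-P)P^{-1/2}\|_F=O(\gamma\theta)$. Along the straight ideal motion from $(w,P)$ to $(w^+,P^+)$, every $h_i$ changes by a factor $1+O(\theta)$. The residual $\cR^{\rm id}$ at its end satisfies
\[
|\cT_P\cR^{\rm id}|\le\Big(1-\frac1{48\Lambda^2}\Big)\theta+O(\theta^2).
\]
\end{lemma}

\begin{proof}
Let $z=(G+s\nabla\psi(w^+),\,P-H)$. The updates read $w^+-w=-\gamma B^{-1}z_1$ and $P^+-P=-\gamma z_2$. Monotonicity of $\nabla\psi$ gives $(z_1-\cR_1)^\top B^{-1}z_1\le0$, so $\|z_1\|_{B^{-1}}\le\|\cR_1\|_{B^{-1}}$. By (A) and (C), $|\cT_Pz|\le\theta+O(\theta^2)$. This proves the first two claims.

Parametrize the motion by $r\in[0,1]$. Along it, $t_i$ changes by $O(\gamma\theta)\sigma_i$ and $\log\sigma_i$ changes by $O(\gamma\theta)$. By Lemma~\ref{lem:smooth}, $\log h_i$ changes by $O(\theta)$. At the start, (A) says that $H$ and $P$ agree up to a factor $1+O(\theta)$. So every point of the motion is regular, and the norms $|\cT_{P_r}\cdot|$ agree up to factors $1+O(\theta)$.

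By (C), the normalized velocity $(u,X)$ at time $r$ is within $O(\gamma\theta^2)$ of $-\gamma\cT_{P_r}z$. Lemma~\ref{lem:jac} and $\gamma=1/(3\Lambda)$ give
\[
|\cT_{P_r}(z+\dot\Phi(r))|\le|(I-\gamma\cA_r)\cT_{P_r}z|+O(\theta^2)\le\Big(1-\frac1{48\Lambda^2}\Big)\theta+O(\theta^2).
\]
Finally, $\cR^{\rm id}=z+\Phi(1)-\Phi(0)=\int_0^1(z+\dot\Phi(r))\,dr$.
\end{proof}

\begin{lemma}[Distance from the start]\label{lem:dist}
If (A) and (B) hold and $\tau=\tau_0$, then $\lambda\|w-w_0\|^2=O(\Lambda^2d\,\tau)$.
\end{lemma}

\begin{proof}
Let $F_s=sL+s\psi+\frac\lambda2\|\cdot-w_0\|^2$. Let $\widehat F$ be obtained from $F_s$ by replacing each $f_i(t)$ by $\EE f_i(t+\sigma_i\xi)$, with the radii held fixed. Then $\widehat F\ge F_s$ and $\nabla\widehat F(w)=\cR_1$.

On the ball $\|x-w\|_P\le\sqrt\tau/(4\sqrt\Lambda)$, Lemma~\ref{lem:smooth} shows that each $h_i$ stays within a factor $2$ of its value at $w$. Since $\varrho\sum_ia_ia_i^\top\preceq\lambda I$, the Hessian of $\widehat F-s\psi$ on this ball is at least $\frac12H(x)\succeq\frac14H(w)\succeq\frac18P$. So, on the ball,
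\[
\widehat F(x)\ge\widehat F(w)-\theta\sqrt\tau\|x-w\|_P+\tfrac1{16}\|x-w\|_P^2 .
\]
The radius of the ball exceeds $16\theta\sqrt\tau$. Hence the global minimizer $\hat w$ of $\widehat F$ lies in the ball, and $\widehat F(w)\le\widehat F(\hat w)+4\theta^2\tau$.

Put $\hat t_i=a_i^\top\hat w$. By convexity,
\[
f_i(a_i^\top w_0)\ge\EE\big[f_i(\hat t_i+\sigma_i\xi)+f_i'(\hat t_i+\sigma_i\xi)(a_i^\top w_0-\hat t_i-\sigma_i\xi)\big].
\]
Gaussian integration by parts gives $\sigma_i\EE[\xi f_i'(\hat t_i+\sigma_i\xi)]=\sigma_i^2\,\EE f_i''(\hat t_i+\sigma_i\xi)\le4\tau\omega_i$. Sum over $i$, add the tangent inequality at $\hat w$ for the rest of $F_s$, and use $\nabla\widehat F(\hat w)=0$. This yields $F_s(w_0)\ge\widehat F(\hat w)-4\tau\nu$.

The function $F_s$ is $\lambda$-strongly convex and $\|\nabla F_s(w_0)\|=s\sqrt{\lambda\tau_0}$. Therefore
\[
\tfrac\lambda2\|w-w_0\|^2-\sqrt{\lambda\tau}\,\|w-w_0\|\le F_s(w)-F_s(w_0)\le(4\nu+1)\tau .
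\]
Lemma~\ref{lem:dim} completes the proof.
\end{proof}

\begin{lemma}[Radii]\label{lem:radii}
Assume (A)--(C), and condition on everything before $S$ is drawn. There are a fixed matrix $W$ with $\|W\|_F=O(\theta)$ and symmetrically distributed random variables $\zeta_i$ such that
\[
\log\chi_i^+=\log\chi_i+\zeta_i+O(n^{-2}).
\]
For an absolute constant $C_1$ and each $i$, with probability $1-O(e^{-\Gamma})$,
\begin{equation}\label{eq:zeta}
|\zeta_i|\le C_1\sqrt{c/(n\Gamma)}\;\|W\ha_i\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $E=E(P)$ and $E^+=E(P^+)$. By Lemma~\ref{lem:contract} and (C), $\|E^+-E\|_F=O(\theta)$, and both matrices have norm at most $\frac12$. The Taylor coefficients of $(1+x)^{-1/2}$ are at most $1$ in absolute value. Hence $|q(x)-(1+x)^{-1/2}|\le n^{-2}$ for $|x|\le\frac12$, and
\[
\|q(E^+)-q(E)\|_F\le\sum_{j\ge1}j2^{1-j}\|E^+-E\|_F=O(\theta).
\]
Let $b_i=q(E)B^{-1/2}a_i$ and $b_i^+=q(E^+)B^{-1/2}a_i$. Their squared norms equal $v_i$ and $v_i^+$ up to factors $1+O(n^{-2})$. Moreover,
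\[
b_i^+-b_i=\sqrt{v_i}\,W\ha_i,\qquad W=(q(E^+)-q(E))B^{-1/2}P^{1/2}.
\]
So the corresponding unit vectors satisfy $\|\hat b_i^+-\hat b_i\|\le3\|W\ha_i\|$.

Let $Y=S^\top\hat b_i$, $Y^+=S^\top\hat b_i^+$ and $\zeta_i=\log(\|Y^+\|/\|Y\|)$. The formula for $\chi_i^+$ follows from the update of $\sigma_i$. The standard Gaussian vectors $Y$ and $Y^+$ are exchangeable, so $\zeta_i$ is symmetric.

We have $\|Y^+\|^2-\|Y\|^2=\langle Y^+-Y,\,Y^++Y\rangle$. The two arguments are independent, because $\hat b_i^+-\hat b_i$ is orthogonal to $\hat b_i^++\hat b_i$. Since $K\ge\Gamma/c$, the following hold with probability $1-O(e^{-\Gamma})$: both $\|Y\|^2$ and $\|Y^+\|^2$ lie in $[K/2,2K]$, and the inner product is at most $\sqrt{2\Gamma}\,\|\hat b_i^+-\hat b_i\|\,\|Y^++Y\|$ in absolute value. Then $|\zeta_i|=O(\sqrt{\Gamma/K})\|W\ha_i\|$, which is \eqref{eq:zeta}.
\end{proof}

For the inner loop we use the following result \cite[Theorem~1]{musco}. Let $\varsigma_j$ be the $j$-th singular value of $E$. With probability at least $0.99$, rank-$K$ simultaneous iteration with accuracy parameter $1/2$ uses $O(\log(2M))$ block products and returns a matrix $Q_0$ with $K$ orthonormal columns such that
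\[
\|(I-Q_0Q_0^\top)E\|\le\tfrac32\varsigma_{K+1},\qquad\|EQ_0e_j\|^2\ge\varsigma_j^2-\tfrac12\varsigma_{K+1}^2\quad(j\le K).
\]
Enlarging the subspace can only decrease $\|(I-QQ^\top)E\|$ and increase $\|EQ\|_F$. So, with probability at least $1-e^{-\Gamma}$, the matrix $Q=\textsc{Range}(E)$ satisfies
\begin{equation}\label{eq:range}
\|(I-QQ^\top)E\|\le\tfrac32\varsigma_{K+1},\qquad\|EQ\|_F^2\ge\tfrac K2\varsigma_{K+1}^2 .
\end{equation}
For $K\ge M$ this holds with $\varsigma_{K+1}=0$.

\begin{lemma}[Preconditioner]\label{lem:pre}
Suppose that (A)--(C) hold at the start of iterations $1,\dots,l$. Then these iterations make $O(n)$ passes of the inner loop in total. If the last pass of iteration $l$ satisfies \eqref{eq:range}, then (C) holds after that iteration.
\end{lemma}

\begin{proof}
Let $\Psi=\Tr E-\log\det(I+E)$, which depends only on the spectrum of $E$. If $\|E\|\le\frac12$, then $\Psi\ge\frac13\|E\|_F^2$.

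Consider a pass with $\|E\|\le\frac12$. Write matrices in blocks with respect to the range of $Q$ and its complement. Let
\[
\bar C=C_{22}-C_{21}C_{11}^{-1}C_{12},\qquad\Pi=\begin{pmatrix}I&0\\C_{21}C_{11}^{-1}&I\end{pmatrix}.
\]
Then $C=\Pi\,\mathrm{diag}(C_{11},\bar C)\,\Pi^\top$, and the middle factor in the update of $B$ equals $\Pi\,\mathrm{diag}(C_{11},I)\,\Pi^\top$. So $B$ stays positive definite, and the new eigenvalues of $I+E$ are $1$ and those of $\bar C$. Since $\bar C^{-1}$ is a principal submatrix of $C^{-1}$, the norm of $E$ does not increase. The potential decreases by
\[
\Tr E_{11}-\log\det C_{11}+\Tr(E_{21}C_{11}^{-1}E_{12})\ge\tfrac13\|E_{11}\|_F^2+\tfrac23\|E_{21}\|_F^2\ge\Theta/3 .
\]

When $P$ is replaced by $P^+$, the matrix $E$ moves by $O(\theta)$ in Frobenius norm and keeps norm at most $\frac12$. Along this segment,
\[
|d\Psi|=|\Tr(E(I+E)^{-1}dE)|\le2\sqrt{3\Psi}\,\|dE\|_F .
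\]
So $\sqrt\Psi$ grows by $O(\theta)$ per iteration. Initially $\Psi=0$. Hence $\Psi$ grows by $O(\theta^2n)$ per iteration, and by $O(\theta^2n^2)$ in total. Every pass that does not end its loop lowers $\Psi$ by at least $K\theta^2/96$. There are thus $O(n^2/K)=O(n)$ such passes, and at most $n$ others.

In a last pass, \eqref{eq:range} and the stopping rule give $\varsigma_{K+1}\le\theta/4$. Therefore
\[
\|\bar C-I\|\le\|E_{22}\|+2\|E_{21}\|^2\le2\|(I-QQ^\top)E\|\le\theta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $P\succeq\lambda I$, we have $\sigma_i\le\chi_i\sqrt{\tau/\lambda}\,\|a_i\|$. By \eqref{eq:rho},
\begin{equation}\label{eq:bias}
\Big\|\sum_ig_ia_i-s\nabla L(w)\Big\|\le s\kappa\rho\sum_i\sigma_i\|a_i\|\le s\kappa\sqrt{\lambda\tau}\,\max_i\chi_i .
\end{equation}

\emph{Initialization.} At the start, $P=B=\lambda I$ and $\chi_i=1$, so (B) and (C) hold. By \eqref{eq:bias}, \eqref{eq:rho} and the choice of $\tau_0$, each component of $\cT_P\cR$ has norm at most $s(1+\kappa)\le\theta/16$. So (A) holds.

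\emph{The good event.} Define $\tilde\zeta_{i,l}$ to be the variable $\zeta_i$ of iteration $l$ if the invariants held at the start of iterations $1,\dots,l$ and \eqref{eq:zeta} holds for this $i$ and $l$. Otherwise set $\tilde\zeta_{i,l}=0$. The threshold in \eqref{eq:zeta} is determined by the past, and $\zeta_i$ is symmetric. So, for fixed $i$, the $\tilde\zeta_{i,l}$ are martingale differences bounded by $O(\theta\sqrt{c/(n\Gamma)})$. By the maximal Azuma--Hoeffding inequality, with probability at least $1-2e^{-\Gamma}$ all their partial sums have absolute value $O(\sqrt c\,\theta)\le\theta/2$.

Take a union bound over these $N$ events and over the instances of \eqref{eq:zeta} and \eqref{eq:range} met while the invariants hold. There are at most $Nn$ instances of the former and, by Lemma~\ref{lem:pre}, $O(n)$ of the latter. The total failure probability is $O(Nne^{-\Gamma})=O(c\eta)\le\eta$. We work on the complementary event.

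\emph{Induction.} Assume that the invariants have held so far. Lemma~\ref{lem:pre} restores (C). Lemma~\ref{lem:radii} gives $|\log\chi_i^+|\le\theta/2+O(1/n)\le\theta$, because $n\ge\theta^{-3}$. This restores (B).

To restore (A), we start from $\cR^{\rm id}$ and account for three further changes.

First, the ideal radii are replaced by the $\sigma_i^+$. This changes $\log\sigma_i$ by $\epsilon_i=\zeta_i+O(\varepsilon)$, and $|\epsilon_i|\le1/\Lambda$. By Lemmas~\ref{lem:smooth} and~\ref{lem:contract}, $g_i$ changes by $O(\sqrt\Lambda\,h_i\sigma_i|\epsilon_i|)$ and $h_i$ changes by $O(\Lambda h_i|\epsilon_i|)$. Here $h_i$ and $\sigma_i$, like $\omega_i$ below, are the values at the start of the iteration. By \eqref{eq:dual}, \eqref{eq:zeta}, \eqref{eq:frame} and Lemma~\ref{lem:dim}, the normalized residual changes by
\[
O(\Lambda)\Big(\sum_i\omega_i\epsilon_i^2\Big)^{1/2}
=O\Big(\frac{\Lambda\|W\|_F}{\sqrt n}+\Lambda\varepsilon\sqrt\nu\Big)
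=O(\Lambda\theta^{5/2}+\Lambda^2\theta^3)=O(\theta^2).
\]

Second, if $l\le n/2$, then $s$ is multiplied by $e^\varepsilon$. This maps $\cR_1$ to $e^\varepsilon\cR_1-(e^\varepsilon-1)\lambda(w^+-w_0)$ and multiplies every $h_i$ by $e^\varepsilon$. By $P\succeq\lambda I$ and Lemmas~\ref{lem:contract} and~\ref{lem:dist},
\[
\tau^{-1/2}\|P^{-1/2}\lambda(w^+-w_0)\|\le\sqrt{\lambda/\tau}\,\|w^+-w_0\|=O(\Lambda\sqrt d).
\]
By \eqref{eq:dual}, the normalized second component changes by $O(\varepsilon\sqrt\nu)$. The total change is $O(\varepsilon\Lambda\sqrt d)=O(\theta^2)$.

Third, the normalization passes from $(P,\tau)$ to $(P^+,\tau^+)$. This changes the norm by a factor $1+O(\theta)$.

With Lemma~\ref{lem:contract}, the new residual therefore has norm at most
\[
\theta-\frac{\theta}{48\Lambda^2}+O(\theta^2)=\theta-\frac{\theta^2}{48c}+O(\theta^2).
\]
This is at most $\theta$ for small $c$, so (A) is restored.

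\emph{Output.} At the end, $s=1$ and $\tau\le\tau_0/(16(1+\kappa)^2)$. Since $p_i\le(1+\kappa)\rho$, we have $P\preceq(2+\kappa)\lambda I$. By (A), (B) and \eqref{eq:bias},
\[
\|\nabla F(w)\|\le\big(\theta\sqrt{2+\kappa}+\sqrt2\,\kappa\big)\sqrt{\lambda\tau}\le2(1+\kappa)\sqrt{\lambda\tau}\le\tfrac12\|\nabla F(w_0)\| .
\]
Lemma~\ref{lem:pre} justifies the count \eqref{eq:rounds}.

For the second claim, run $\lceil\log_2(R/\delta)\rceil$ epochs and divide the failure probability equally among them. The bounds on the distance and on the gap follow from strong convexity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
Run \texttt{FedANS} until $\|\nabla F(w)\|^2\le2\lambda/c_0$. This takes $O(\log(2+c_0\lambda R^2))$ epochs and gives $c_0(F(w)-F(w^*))\le1$. Now apply \eqref{eq:lacotte} starting from $w$.
\end{proof}

\subsection{Limits on Further Improvement}

In the pointer chasing problem, Alice and Bob hold maps $\pi_1,\pi_2:[V]\to[V]$. Extend the index of $\pi_j$ with period $2$, and set $z_0=1$ and $z_j=\pi_j(z_{j-1})$. Any protocol with fewer than $J$ alternating messages that finds the parity of $z_J$ with probability $2/3$ on uniform inputs communicates $\Omega(V/J)-O(J\log V)$ bits \cite{yeh}.

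\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $V=(Jb)^3$ and $\epsilon=1/(24J)$. Fix unit vectors $u_1,\dots,u_V$ in dimension $O(J^2\log V)$ with pairwise inner products at most $\epsilon$ in absolute value. Normalized random sign vectors have this property with positive probability.

Write $w=(w^{0},\dots,w^{J},w^{\rm out})$, with $J+1$ blocks of that dimension and one scalar. For all $z\in[V]$ and $j\in[J]$, consider the constraints
\[
u_1^\top w^0\ge1,\qquad u_{\pi_j(z)}^\top w^j\ge u_z^\top w^{j-1}-2\epsilon,\qquad(-1)^zw^{\rm out}\ge2u_z^\top w^J-1-2\epsilon .
\]
The first machine holds the constraints that involve $\pi_1$, and the second holds the rest. The point $w^\circ$ with $w^j=u_{z_j}$ and $w^{\rm out}=(-1)^{z_J}$ satisfies all of them. Conversely, if a point violates no constraint by more than $\epsilon$, then following the pointers gives
\[
(-1)^{z_J}w^{\rm out}\ge1-(6J+5)\epsilon\ge\tfrac12 .
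\]

Write the $N=(J+1)V+1$ constraints as $c_i^\top w\le b_i$, with $\|c_i\|\le3$ and $|b_i|\le2$. For a scale $A\ge1$, take features $Ac_i$, labels $Ab_i$, $\lambda=1$ and $\ell(t,y)=\varphi(t-y)$, where
\[
\varphi(x)=x\big(\arctan x+\tfrac\pi2\big)-\tfrac12\log(1+x^2).
\]
Then $\varphi''(x)=1/(1+x^2)$, so $|\varphi'''|\le2(\varphi'')^{3/2}$. Also $\pi x_+-1-\log(1+|x|)\le\varphi(x)\le\pi x_+$.

Let $\Upsilon$ be the largest constraint violation at $w^*$. Since $1+A|c_i^\top w^*-b_i|\le3A(1+\|w^*\|)$,
\[
\frac{J+2}2\ge F(w^\circ)\ge F(w^*)\ge\frac{\pi A\Upsilon}N-1-\log(3A)-\|w^*\|+\frac{\|w^*\|^2}2
\ge\frac{\pi A\Upsilon}N-\frac32-\log(3A).
\]
With $A=(NJ^2)^2$ and $J$ large, this gives $\Upsilon\le\epsilon$. The sign of the last coordinate of any point within $1/4$ of $w^*$ therefore reveals the parity of $z_J$. The stated bounds on $M$, $N$, $\kappa$ and $R$ follow from the construction.

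Let Alice simulate the first machine, and let Bob simulate the second machine and the server. A protocol with $T$ rounds becomes one with at most $2T+2$ messages of at most $b$ bits. If $2T+2<J$, it communicates at most $Jb$ bits. For large $J$ this contradicts the pointer chasing bound, so $T=\Omega(J)$.
\end{proof}

\end{document}
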